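# Private Variance Reduction Needs Batches at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, recursive momentum makes the giant checkpoint batches of variance reduction unnecessary. The DP-SRM algorithm of Wang, Jayaraman, Evans and Gu brings this idea to differentially private nonconvex empirical risk minimization. We show that under privacy, removing the giant batches has a polynomial cost, and we determine that cost. We consider all algorithms that repeatedly draw a secret uniform minibatch, release a message about its gradients, and keep only what they have released. In dimension $d=\tilde\Omega(\zeta^{-2})$, the best private algorithm of this kind with $K$ distinct batch sizes needs $\tilde\Theta(\sqrt d\,\zeta^{-2-1/(2K)})$ gradients to find a $\zeta$-stationary point. The lower bound assumes only that the whole transcript is $(\epsilon,\delta)$-differentially private, so it covers every noise distribution and every privacy accountant. When each message is private on its own batch, as in DP-SRM, we obtain the complexity for every set of batch sizes. In that case we also show that every near-optimal schedule follows Zipf's law: its $j$-th largest batch has size proportional to $1/j$ over a polynomial range of $j$.

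## 1 Introduction

Models trained on sensitive data are usually made differentially private by perturbing minibatch gradients. The batch size then affects both the sampling error and the amount of noise per gradient, and choosing it well is a central part of making private training affordable.

For nonconvex empirical risk minimization (ERM), Wang et al. (2019) proposed DP-SRM, a private version of stochastic recursive momentum (Cutkosky and Orabona, 2019). With $n$ examples in dimension $d$, it reaches expected gradient norm $\zeta=\tilde O((\sqrt d/(n\epsilon))^{2/3})$. After initialization it uses a single batch size. Its authors present the absence of giant checkpoint batches as its advantage over other variance-reduced methods. They obtain gradient complexity $O(\zeta^{-3})$, the non-private rate, under a side condition on the noise level.

In this paper we ask how efficient any method of this kind can be. In high dimension, the answer depends on how well its batch sizes cover the interval $[\sqrt d,\sqrt d/\zeta]$ on a logarithmic scale. For a set $\mathcal K$ of batch sizes, define

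$$
\Gamma(\mathcal K)=\max_{\sqrt d\le x\le\sqrt d/\zeta}\ \min_{b\in\mathcal K}\ \max\Big\{\frac bx,\frac xb\Big\}. \tag{1.1}
$$

**Contributions.** Our results hold for $d=\tilde\Omega(\zeta^{-2})$.

- If each message is private on its batch, the optimal gradient complexity with batch sizes in $\mathcal K$ is $\tilde\Theta(\Gamma(\mathcal K)\sqrt d/\zeta^2)$. A near-optimal schedule must contain about $1/\zeta$ batches of size about $\sqrt d/\zeta$, and correspondingly more at every smaller scale down to $\sqrt d$.
- With $K$ batch sizes, the optimal complexity is $\tilde\Theta(\sqrt d\,\zeta^{-2-1/(2K)})$, even if only the transcript as a whole must be private. No change to the estimator, step size, noise or accountant of DP-SRM can bring its exponent below $5/2$.
- The upper bounds use the same number of examples as DP-SRM, up to logarithms. Two batch sizes already give the exponent $9/4$, while the best previous exponent we know at that sample size is $5/2$.

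**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(nd/(\zeta\delta))$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

## 2 Related Work

Table 1 lists the closest upper bounds. The $2/3$ rate was also obtained by Tran and Cutkosky (2022) and by Arora et al. (2023). The Private SpiderBoost algorithm in the latter paper uses $\tilde O(\zeta^{-3}+n/\zeta)$ gradients. The same paper gives a single-pass method with geometrically spaced batch sizes, which needs more examples. Liu and Talwar (2024) use adaptive batch sizes to find second-order stationary points. These works do not show that varying the batch size is necessary.

**Table 1.** Cost of reaching gradient norm $\zeta$ for constant $\epsilon$, with logarithms omitted. All rows except the second take $d\ge\zeta^{-2}$.

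| Result | Number of batch sizes | Examples $n$ | Gradient complexity |
|---|---|---|---|
| DP-GD (Wang et al., 2017) | 1 | $\sqrt d\,\zeta^{-2}$ | $\sqrt d\,\zeta^{-4}$ |
| DP-SRM (Wang et al., 2019) | 1 | $\sqrt d\,\zeta^{-3/2}$ | $\zeta^{-3}$, requires $d=O(1/\zeta)$ |
| Private SpiderBoost (Arora et al., 2023) | 2 | $\sqrt d\,\zeta^{-3/2}$ | $\sqrt d\,\zeta^{-5/2}$ |
| Tree-based Spider (Arora et al., 2023) | logarithmic | $\sqrt d\,\zeta^{-2}$ | $\sqrt d\,\zeta^{-2}$ |
| **Upper bound (this paper)** | $K$ | $\sqrt d\,\zeta^{-3/2}$ | $\sqrt d\,\zeta^{-2-1/(2K)}$ |
| **Lower bound (this paper)** | $K$ | any $n\ge\sqrt d\,\zeta^{-3/2}$ | $\sqrt d\,\zeta^{-2-1/(2K)}$ |

The closest lower bound is due to Menart and Nikolov (2025), whose private oracle model we adapt. For nonsmooth convex losses, excess risk $\alpha$ and batch sizes at most $b$, they prove the bound $\Omega(\min\{(\sqrt d+d/b)/\alpha^2,\ d/\log(1/\alpha)\})$. In their setting the single batch size $\sqrt d$ is optimal in high dimension. They let the algorithm choose its examples and require each message to satisfy concentrated privacy. We require uniform sampling, but also handle approximate privacy of the transcript. Acharya et al. (2021) prove convex lower bounds for locally private oracles, and Räisä et al. (2024) study the effect of batch size on the subsampled Gaussian mechanism.

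Our hard instance follows the chain constructions of Carmon et al. (2020) and Arjevani et al. (2023), including the latter's tradeoff between chain length and noise. Peng et al. (2026) give non-private lower bounds for individually smooth finite sums. Our information bound starts from the score identity behind tracing attacks (Dwork et al., 2015) and from known comparisons of Fisher information with mutual information (Aras et al., 2019; Barnes and Özgür, 2021).

## 3 Preliminaries

A loss $f:\mathbb R^d\to\mathbb R$ is *admissible* if it is $1$-Lipschitz and has a $1$-Lipschitz gradient. A dataset is a list $(f_1,\dots,f_n)$ of admissible losses, and $F=\frac1n\sum_i f_i$. An algorithm is *$\zeta$-accurate* if its output satisfies $\mathbb E\|\nabla F(\tilde\theta)\|\le\zeta$ whenever $F(0)-\inf F\le1$.

**Definition 3.1** (Dwork and Roth, 2014; Mironov, 2017). Let $P,P'$ be the output laws of a mechanism on two lists that differ in one position. The mechanism is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon P'(E)+\delta$ for all such pairs and all events $E$. It is $(2,\rho)$-RDP if $\chi^2(P\|P')\le e^\rho-1$ for all such pairs.

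**Definition 3.2** (Minibatch algorithm). A minibatch algorithm maintains a transcript, which starts with a public random seed. Each round has three steps.

1. From the transcript, it chooses a batch size $b\in[n]$, a nonempty finite set of query points, and a randomized *release map*.
2. A fresh, uniformly random list of $b$ distinct examples is drawn in secret.
3. The release map is applied to the values and gradients of these examples at the query points. Its output is appended to the transcript, and everything else is discarded.

The stopping decision and the output are functions of the transcript. We write $Q$ for the sum of the batch sizes, and call its worst-case value the *gradient complexity*. We write $M$ for an upper bound on the total number of query points, counting the output as one.

Messages need not be gradient estimates, and an example is charged only once per round however many points are queried.

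**Definition 3.3.** A minibatch algorithm is *stepwise private* if every release map is $(2,2)$-RDP as a function of its batch. It is *transcript private* if its whole transcript is $(1,n^{-2})$-DP as a function of the dataset.

DP-GD, DP-SGD with uniform batches, DP-SRM and Private SpiderBoost are minibatch algorithms. The privacy theorem for DP-SRM requires the ratio $\sigma'^2$ of noise variance to squared sensitivity to be at least $0.7$, which implies stepwise privacy. Methods that keep unreleased information between rounds, such as the tree aggregation of Tran and Cutkosky (2022), are outside the model. Some such restriction is needed for batch size to have a meaning, since a secret accumulator can assemble a giant batch from small ones.

Our main tool limits how fast minibatch messages reveal a weak mean. Let $\kappa\ge2$ and let $\mu$ be uniform on $[-1,1]^D$. Given $\mu$, let the rows $\xi_1,\dots,\xi_n\in\{\pm1\}^D$ have independent entries with $\mathbb E[\xi_i\mid\mu]=\mu/\kappa$.

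A *$(b,q)$-protocol* starts from a transcript independent of $(\mu,\xi)$ and proceeds as in Definition 3.2, with release maps that act on the sampled records $(i,\xi_i)$. Its batch sizes are at most $b$ and sum to at most $q$.

**Lemma 3.4.** Let $Y$ be the final transcript of a $(b,q)$-protocol, where $b$ is an integer and $1\le b\le q$.

(a) If every release map is $(2,2)$-RDP, then $I(\mu;Y)\le13\,bq/\kappa^2$.

(b) If $Y$ is $(1,n^{-2})$-DP as a function of $(\xi_1,\dots,\xi_n)$ and $q\le n/100$, then

$$
I(\mu;Y)\le \frac{Cb\,(q+D/n)\log^2n}{\kappa^2}.
$$

**Remark 3.5** (Comparison with amplification by subsampling). Part (a) follows from an amplification calculation. That calculation does not give part (b), because one message in a private transcript may have privacy loss about $\log(n/b)$ on its batch. Part (b) says that such messages gain only logarithmic factors.

## 4 Algorithm

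Algorithm 1 attains our upper bounds for any set $\mathcal K\subseteq[n]$ of batch sizes. Its dyadic estimator comes from nested variance reduction (Zhou et al., 2018) and its private versions (Asi et al., 2021; Arora et al., 2023). We reuse examples through subsampling and fit each level to the nearest permitted batch size.

Set $\Lambda=\log(n/\delta)$, $N=\lceil8/\zeta^2\rceil$, $H=\lceil\log_2(1/\zeta)\rceil$ and $P=128(H+1)$. For $0\le h\le H$, let $x_h=2^h\sqrt d$, and let $b_h\in\mathcal K$ minimize $\max\{b_h/x_h,x_h/b_h\}$. Put

$$
m_h=\Big\lceil8P\Lambda\max\Big\{1,\frac{x_h^2}{b_h^2}\Big\}\Big\rceil,\qquad \sigma_h^2=\frac{m_hb_h^2}{Px_h^2}\ge8\Lambda. \tag{4.1}
$$

**Algorithm 1** (Private nested estimation with prescribed batch sizes). Start from $\theta^0=0$. For $t=0,\dots,N-1$:

1. Let $h\le H$ be the largest integer such that $2^h$ divides $t$.
2. If $h=H$, define $\Delta_i=\nabla f_i(\theta^t)$. Otherwise define $\Delta_i=\nabla f_i(\theta^t)-\nabla f_i(\theta^{t-2^h})$.
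3. Run $m_h$ rounds. In each, release the mean of $\Delta_i$ over a fresh batch of size $b_h$, plus noise $\mathcal N(0,(2^{h+1}\zeta\sigma_h/b_h)^2I_d)$. Let $\hat\Delta$ be the average of these releases.
4. Set $v^t=\hat\Delta$ if $h=H$, and $v^t=v^{t-2^h}+\hat\Delta$ otherwise.
5. Set $\theta^{t+1}=\theta^t-\frac\zeta2v^t/\|v^t\|$, taking no step if $v^t=0$.

Output a uniformly random point among $\theta^0,\dots,\theta^{N-1}$.

As in DP-SRM, the bounded step length controls the sensitivity of the gradient differences. Here it gives $\|\Delta_i\|\le2^h\zeta$ at every level.

## 5 Main Theoretical Results

The lower bounds assume that

$$
\zeta\le c,\qquad n\ge C\zeta^{-2}\log(1/\zeta),\qquad d\ge C\zeta^{-2}\log(M/\zeta) \tag{5.1}
$$

for a sufficiently small $c$ and a sufficiently large $C$. They all follow from one tradeoff.

**Theorem 5.1.** There is an absolute constant $c_*>0$ such that the following holds under (5.1). Let $b>0$, and let $j$ be an integer with $1/\zeta\le j\le c_*/\zeta^2$. For every $\zeta$-accurate, stepwise private minibatch algorithm, there is a dataset with $F(0)-\inf F\le1$ on which, with probability at least $1/3$,

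$$
\text{more than } j \text{ batches have size greater than } b,\qquad\text{or}\qquad Q\ge\frac{c\,d}{bj\zeta^4}.
$$

If the algorithm is transcript private instead, the same holds with the second alternative replaced by

$$
Q\ge\frac{c}{\log^2n}\min\Big\{\frac{d}{bj\zeta^4},\ jn\Big\}.
$$

**Theorem 5.2.** Let $\zeta,\delta\in(0,1/2]$, $\epsilon\in(0,1]$, $d\ge\zeta^{-2}$ and $n\ge C\Lambda^{3/2}\sqrt d/(\epsilon\zeta^{3/2})$, with $n\ge3$. Then Algorithm 1 is $\zeta$-accurate and stepwise private, and its transcript is $(\epsilon,\delta)$-DP. It evaluates $O(\Lambda^3\,\Gamma(\mathcal K)\sqrt d/\zeta^2)$ gradients.

The next corollary shows that the two theorems match.

**Corollary 5.3.** Assume (5.1). Consider a $\zeta$-accurate minibatch algorithm whose batch sizes, except possibly the first, lie in a fixed set $\mathcal K$. Its gradient complexity is at least

$$
c\,\Gamma(\mathcal K)\frac{\sqrt d}{\zeta^2}\quad\text{if it is stepwise private,}
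$$

$$
\frac{c}{\log^2n}\min\Big\{\Gamma(\mathcal K)\frac{\sqrt d}{\zeta^2},\ \frac n\zeta\Big\}\quad\text{if it is transcript private.}
$$

For example, if batch sizes are capped at $\bar b\le\sqrt d/\zeta$, then the optimal stepwise private complexity is $\tilde\Theta(d/(\bar b\zeta^3))$.

**Corollary 5.4.** Assume (5.1), the conditions of Theorem 5.2, and $\delta\le n^{-2}$. Consider $\zeta$-accurate minibatch algorithms that have an $(\epsilon,\delta)$-DP transcript and choose their batch sizes from a fixed set of at most $K$ values. Their optimal gradient complexity is

$$
\tilde\Theta\big(\sqrt d\;\zeta^{-2-\frac1{2K}}\big).
$$

This remains true if the first batch may have any size.

Theorem 5.1 also determines how often each scale must be used.

**Corollary 5.5** (Zipf's law). Assume (5.1). Suppose that a $\zeta$-accurate, stepwise private minibatch algorithm has a schedule fixed in advance, with $Q\le A\sqrt d/\zeta^2$. Then its $j$-th largest batch size satisfies

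$$
\frac cA\cdot\frac{\sqrt d}{j\zeta^2}\le b_{(j)}\le A\cdot\frac{\sqrt d}{j\zeta^2}\qquad\text{for all integers } j\in[1/\zeta,\ c_*/\zeta^2].
$$

**Remark 5.6** (Comparison with DP-SRM). DP-SRM has a schedule of the form $b_0,b,b,\dots$. Under (5.1), every stepwise private algorithm with such a schedule needs $\Omega(\sqrt d\,\zeta^{-5/2})$ gradients, which is $\Omega(\zeta^{-7/2})$.

This does not contradict the bound $O(\zeta^{-3})$ of Wang et al. (2019). Their parameters, $b\asymp1/\zeta$ and $\Theta(\zeta^{-2})$ iterations, give $\sigma'^2\asymp1/(d\zeta)$. Their hypothesis $\sigma'^2\ge0.7$ therefore confines that bound to $d=O(1/\zeta)$. Corollary 5.4 shows that a sharper amplification lemma cannot extend it to high dimension.

## 6 Proof Outline of the Main Results

Complete proofs are in the appendices.

### 6.1 One hard instance for each scale

Fix $\kappa$ between a constant and $c/\zeta$. Over a distance $\kappa\zeta$, an individual gradient can change by $\kappa\zeta$ while the average gradient has norm about $\zeta$. We chain together about $1/(\kappa\zeta^2)$ stages of this length. To pass a stage, the algorithm must estimate a mean in $\Omega(d)$ dimensions with noise-to-signal ratio $\kappa$. The next stage is invisible until it has done so.

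By Lemma 3.4, batches of size $b$ need about $d\kappa^2/b$ examples in total to pass a stage. They also need at least $b$, because a stage takes at least one round. The ideal size is therefore $\kappa\sqrt d$, and missing it by a factor $\Gamma$ in either direction multiplies the cost by $\Gamma$. The ideal total cost is $\sqrt d/\zeta^2$ for every $\kappa$, so no scale can be neglected.

Giving each stage its own coordinates for the mean would divide $d$ by the number of stages. We let all stages share one block of at least $d/2$ coordinates. Small separate blocks record which stages are complete.

### 6.2 Privacy of the transcript alone

If every batch contained new rows, the batches would stay independent given $\mu$ and the transcript, and their contributions to the Fisher information would add. In a finite dataset the batches overlap, and this independence fails.

We restore it by splitting the rows into $O(b)$ blocks and conditioning on all rows outside one block. Inside that block, the overlaps form a subcritical random graph with components of logarithmic size. The components are independent given the transcript and the block's sampling pattern. Revealing this pattern costs only $O(\log n)$ nats per sampled row.

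## 7 Conclusions

In high dimension, a private minibatch method is efficient only if it uses batch sizes at every scale from $\sqrt d$ to $\sqrt d/\zeta$. Using one size costs a factor $\zeta^{-1/2}$, and using $K$ sizes costs $\zeta^{-1/(2K)}$. Our bounds concern gradient complexity and do not address whether the $2/3$ utility rate is optimal. We leave open the range $1/\zeta\ll d\ll\zeta^{-2}$, and whether the term $n/\zeta$ in Corollary 5.3 can be removed.

## A Proof of Main Results

### A.1 The hard instance

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $\psi'<0$ on $(0,1)$. On any Euclidean space, let $\psi_{r,s}(x)=\psi((\|x\|-r)/(s-r))$. Define

$$
g_1=\psi_{0.1,\,0.2},\qquad g_2=\psi_{0.05,\,0.25},\qquad g_3=\psi_{0.05,\,5},\qquad\chi=\psi_{1,2},
$$

$$
W(y)=\int_0^{\|y\|}\big(1-\psi(r-1)\big)\,dr,\qquad V(w)=\int_0^{\|w\|}\!\!\int_0^r\psi(s-2)\,ds\,dr.
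$$

The function $W$ is convex and nonnegative. It vanishes on the unit ball and satisfies $W(y)\ge\|y\|-2$. The function $V$ is nonnegative and has $\|\nabla^2V\|\le1$. Moreover, $\nabla V(w)=w$ for $\|w\|\le2$, and $2\le\|\nabla V(w)\|\le3$ otherwise.

All these functions are radial and are constant or quadratic near the origin. Their derivatives of orders one to three are bounded in operator norm by constants that do not depend on the dimension.

Write $\theta=(y_1,\dots,y_T,w)$ with $y_t\in\mathbb R^k$ and $w\in\mathbb R^D$. Fix unit vectors $e_t\in\mathbb R^k$ and vectors $u_t\in\mathbb R^D$ with $\|u_t\|\le1$. With $\gamma_0=1$ and $\gamma_{T+1}=0$, set for $t\in[T]$

$$
\gamma_t=g_1(y_t-e_t),\quad p_t=\gamma_{t-1}(1-\gamma_t),\quad\omega_t=\chi(p)\,p_t^2,\quad\lambda_t=\gamma_{t+1}+\omega_t\,g_1(w-u_t).
$$

Here $\gamma_t$ marks stage $t$ as complete and $\omega_t$ marks it as current. For $z=(z_1,\dots,z_T)\in(\mathbb R^D)^T$, define

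$$
\phi(\theta;z)=V(w)-\sum_{t=1}^T\omega_t\langle z_t,\nabla V(w)\rangle+\sum_{t=1}^T\Big[W(y_t)-B\,g_2(y_t-e_t)-\lambda_t\,g_3(y_t-e_t)\Big],
$$

where $B$ is an absolute constant chosen below. This function is affine in $z$.

The *truncation* $\phi^{(t)}$ is obtained by replacing $\gamma_s$, $g_2(y_s-e_s)$ and $g_1(w-u_s)$ by zero for all $s\ge t$. It depends only on $z_t$ and on $(e_s,u_s,z_s)_{s<t}$. We say that $\theta$ *touches* $e_t$ if $\|y_t-e_t\|\le1/4$, and that it *touches* $u_t$ if $\|w-u_t\|\le1/4$.

**Lemma A.1.** There are absolute constants $B,c_0,C_1>0$ with the following properties.

1. If $\kappa\ge1$ and $\|z_t\|\le\kappa$ for all $t$, then $\phi$ and all its truncations have gradient norm at most $C_1(\kappa+\sqrt T)$ and Hessian norm at most $C_1\kappa$.
2. If $\|z_t-u_t\|\le1/20$ for all $t$, then $\phi(0)-\inf\phi\le C_1T$, and every $\theta$ with $\|\nabla\phi(\theta)\|<c_0$ touches $e_T$.
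3. If $\theta$ touches none of $u_t,e_t,\dots,e_T$, then $\phi=\phi^{(t)}$ near $\theta$. If $t\ge2$ and $\theta$ does not touch $e_{t-1}$, then $\phi^{(t)}$ does not depend on $z_t$ near $\theta$.

*Proof of part 1.* Each term $W(y_t)-Bg_2(y_t-e_t)-\gamma_{t+1}g_3(y_t-e_t)$ involves at most two adjacent blocks and has bounded derivatives. Their sum has gradient norm $O(\sqrt T)$ and Hessian norm $O(1)$. The rest of $\phi$ is $V-\sum_t\omega_tG_t$, where

$$
G_t=\langle z_t,\nabla V(w)\rangle+g_1(w-u_t)\,g_3(y_t-e_t).
$$

The function $G_t$ and its first two derivatives are $O(\kappa)$.

Differentiate along a unit direction whose component in the block $y_t$ has norm $s_t$, and put $s_0=0$. Then $|p_t'|\le C(s_{t-1}+s_t)$ and $|p_t''|\le C(s_{t-1}+s_t)^2$. Hence $\|p'\|\le C$ and $\sum_t|p_t''|\le C$, so $\chi(p)$ has two bounded derivatives. On the support of $\chi$ we have $\|p\|\le2$, and

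$$
\sum_t|(p_t^2)'|\le2\|p\|\|p'\|\le C,\qquad\sum_t|(p_t^2)''|\le2\|p'\|^2+2\sum_t|p_t''|\le C.
$$

Thus $\sum_t(|\omega_t|+|\omega_t'|+|\omega_t''|)\le C$. It follows that $\sum_t\omega_tG_t$ and its first two derivatives are $O(\kappa)$, with a constant independent of $B$. The same estimates apply to the truncations.

*Proof of part 2.* The functions $V$ and $W$ are minimized at zero, and the other terms are $O(T)$ in total. This gives the first claim. Now suppose $\|\nabla\phi(\theta)\|<c_0$, where $c_0\le1/20$ is small, and write $r_t=\|y_t-e_t\|$.

First, every $\gamma_t$ is locally constant and equals $0$ or $1$. Indeed, by the estimates above, all terms other than $-Bg_2(y_t-e_t)$ together contribute at most a constant $C_0$, independent of $B$, to $\|\nabla_{y_t}\phi\|$. For $r_t\in[0.1,0.2]$ we have $\|\nabla g_2(y_t-e_t)\|\ge c$. Choosing $B=(C_0+1)/c$ excludes this range.

Second, $\lambda_t\ge1$ implies $\gamma_t=1$. Suppose instead that $r_t>0.2$, and differentiate $\phi$ in the block $y_t$ along $(y_t-e_t)/r_t$. Only the $t$-th bracket varies, and each of its three terms contributes a nonnegative amount. By convexity, $W$ contributes at least $W(y_t)/r_t\ge(r_t-3)/r_t$, which is at least $1/4$ if $r_t\ge4$. If $0.2<r_t\le4$, the last term contributes at least a positive constant. Either case contradicts the choice of $c_0$.

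Finally, suppose $\gamma_T=0$. Since $\lambda_s\ge\gamma_{s+1}$, the sequence $(\gamma_s)$ is nonincreasing. Let $t$ be its first zero. Then $\omega_t=1$ and all other weights vanish, so

$$
\nabla_w\phi=\nabla V(w)-\nabla^2V(w)z_t+\nu\,(w-u_t),
$$

where $\nu\ge0$, and $\nu=0$ if $\|w-u_t\|\ge0.2$. If $\|w\|\ge2$, this vector has norm at least $2-1.05>c_0$. Otherwise it equals $(1+\nu)(w-u_t)-(z_t-u_t)$, which forces $\|w-u_t\|<0.1$. Then $\lambda_t=1$ and $\gamma_t=0$, a contradiction. Hence $\gamma_T=1$ and $\theta$ touches $e_T$.

*Proof of part 3.* In the first case, near $\theta$ we have $g_1(w-u_t)=0$ and $\gamma_s=g_2(y_s-e_s)=0$ for $s\ge t$. Consequently $\omega_s=0$ for $s>t$, and truncation changes nothing. In the second case, $\gamma_{t-1}=0$ and hence $\omega_t=0$ near $\theta$. ∎

### A.2 Proof of Theorem 5.1

**The random dataset.** Let $c_1$ be a small absolute constant, and set

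$$
c_*=\frac{c_1}8,\quad T=4j,\quad\kappa=\frac{c_1}{T\zeta^2},\quad k=\Big\lfloor\frac d{2T}\Big\rfloor,\quad D=d-kT\ge\frac d2.
$$

Then $2\le\kappa\le c_1/\zeta$ and $T\zeta^2\le c_1$. Independently for each $t$, draw $e_t$ uniformly from $\{\pm k^{-1/2}\}^k$, and draw $(\mu_t,\xi_{1,t},\dots,\xi_{n,t})$ as in Lemma 3.4. Put $u_t=\mu_t/\sqrt D$ and $z_{i,t}=\kappa\xi_{i,t}/\sqrt D$. Thus $\|z_{i,t}\|=\kappa$ and $\mathbb E[z_{i,t}\mid\mu_t]=u_t$.

With $a=3\zeta/c_0$ and $\ell=C_1a\kappa$, define

$$
f_i(\theta)=a\ell\,\phi(\theta/\ell;\,z_{i,1},\dots,z_{i,T}).
$$

Call this dataset $S$, and define $S^{(t)}$ in the same way from $\phi^{(t)}$. From now on, touching refers to $\theta/\ell$. By Lemma A.1(1), all these losses have Hessian norm at most $1$ and gradient norm at most $(3C_1/c_0)(c_1+\sqrt{c_1})$. They are therefore admissible when $c_1$ is small.

Let $\bar z_t=\frac1n\sum_iz_{i,t}$. Given $\mu_t$, the mean of $\|\bar z_t-u_t\|$ is at most $\kappa/\sqrt n$, and changing one row changes this norm by at most $2\kappa/n$. By McDiarmid's inequality and (5.1), with probability at least $0.99$ we have $\|\bar z_t-u_t\|\le1/20$ for all $t$. Call $S$ *typical* in that case.

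Since $\phi$ is affine in $z$, Lemma A.1(2) applies to the empirical risk of a typical dataset. It gives $F(0)-\inf F\le C_1^2a^2\kappa T\le1$ for small $c_1$. It also shows that every point with $\|\nabla F\|\le2\zeta$ touches $e_T$. By accuracy and Markov's inequality,

$$
\mathbb P(S\text{ is typical and the output touches }e_T)\ge0.495. \tag{A.1}
$$

**Truncated runs.** For a small absolute constant $c_2$, set

$$
q=\frac{c_2D\kappa^2}{b}\ \ \text{(stepwise privacy)},\qquad q=\frac{c_2}{\log^2n}\min\Big\{\frac{D\kappa^2}b,\ n\Big\}\ \ \text{(transcript privacy)}.
$$

For each $t$, run the algorithm on $S^{(t)}$ with the same randomness as on $S$. The *starting round* of this run is the first round with a query point that touches $e_{t-1}$. For $t=1$ it is the first round. From the starting round on, interrupt the run just before it draws a batch that is larger than $b$, or that would bring the total size of the batches drawn from the starting round on above $q$.

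Let $Y^{(t)}$ be the transcript when the run is interrupted or stops by itself. It determines all points chosen so far, including the query points of the interrupted round, or the output if there is one. Let $E_t$ be the event that one of these points touches one of $u_t,e_t,\dots,e_T$. We claim that

$$
\mathbb P(E_t)\le1/20. \tag{A.2}
$$

The vectors $e_t,\dots,e_T$ are independent of the run. If $\|y-e_s\|\le1/4$, then $\langle e_s,y/\|y\|\rangle\ge0.9$. By Hoeffding's inequality and (5.1), the probability that one of them is touched is at most $MT\exp(-0.4k)\le1/40$.

For $u_t$, condition on all variables that define the stages $s<t$. By Lemma A.1(3), the transcript before the starting round is independent of $\mu_t$ and $(\xi_{i,t})_i$. The $i$-th loss of $S^{(t)}$ is a fixed function of the record $(i,\xi_{i,t})$. So $Y^{(t)}$ is the transcript of a $(b',q)$-protocol with $b'=\lfloor\min\{b,q\}\rfloor$.

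This protocol inherits stepwise privacy directly. It inherits transcript privacy because $Y^{(t)}$ is a function of the full transcript on $S^{(t)}$. If $b'=0$, then $I(\mu_t;Y^{(t)})=0$. Otherwise Lemma 3.4 gives $I(\mu_t;Y^{(t)})\le Cc_2D\le D/100$. In the case of transcript privacy, this uses $b'q\le bq$ and $b'D/n\le qD/n$.

A Euclidean ball of radius $\sqrt D/4$ in $\mathbb R^D$ has volume at most $(\sqrt{2\pi e}/4)^D$. If $\mu_t$ and $Y^{(t)}$ were independent, $u_t$ would therefore be touched with probability at most $M(\sqrt{2\pi e}/8)^D\le e^{-D/2}$. By Lemma C.4, the true probability is at most $(D/100+\log2)/(D/2)\le1/40$. This proves (A.2).

**Adding up the stages.** Call $t$ *good* if $E_t$ does not occur. By (A.2) and Markov's inequality, at least $T/2=2j$ stages are good with probability at least $0.9$. So with probability greater than $1/3$, this happens together with the event in (A.1). Assume both.

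For good $t$, Lemma A.1(3) and induction on the rounds show that the run on $S$ agrees with the $t$-th truncated run until the latter ends. The truncated run must end by interruption, since otherwise its output would touch $e_T$. Let $R_t$ be the interval from its starting round to its interrupted round, inclusive. In the run on $S$, this interval contains a batch larger than $b$ or has total batch size greater than $q$.

These intervals are disjoint. Indeed, if $t<t'$ are good, then no round up to the end of $R_t$ touches $e_{t'-1}$, whereas the first round of $R_{t'}$ does. Hence, if at most $j$ batches are larger than $b$, at least $j$ intervals have total size greater than $q$. This gives $Q\ge jq$, which is the claimed bound because $jD\kappa^2\ge cd/(j\zeta^4)$. Averaging over $S$ yields a fixed typical dataset on which the conclusion has probability at least $1/3$. ∎

### A.3 Proof of Theorem 5.2

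The assumptions give $P=O(\Lambda)$ and $2^H\le2/\zeta$. Level $h$ occurs at most $2N/2^h$ times.

**Utility.** Given the past, $\hat\Delta$ is unbiased for $\frac1n\sum_i\Delta_i$. Its mean squared error is at most

$$
\frac{4^h\zeta^2}{m_hb_h}+\frac{4\zeta^2x_h^2\sigma_h^2}{m_hb_h^2}\le\frac{2\zeta^2}P+\frac{4\zeta^2}P,
$$

where we used $m_hb_h\ge Px_h\ge P4^h/2$. If step $t$ has level $h<H$, then step $t-2^h$ has a higher level. So $v^t-\nabla F(\theta^t)$ is a sum of at most $H+1$ martingale differences, and $\mathbb E\|v^t-\nabla F(\theta^t)\|\le\zeta/4$.

With $\eta=\zeta/2$, smoothness gives the standard inequality for a normalized step,

$$
F(\theta^{t+1})\le F(\theta^t)-\eta\|\nabla F(\theta^t)\|+2\eta\|v^t-\nabla F(\theta^t)\|+\eta^2/2.
$$

Summing over $t$, we get $\mathbb E\|\nabla F(\tilde\theta)\|\le1/(\eta N)+\zeta/2+\eta/2\le\zeta$.

**Gradient complexity.** Since $\sqrt d\le x_h\le2\sqrt d/\zeta$, we have $\max\{b_h,x_h^2/b_h\}\le2\Gamma(\mathcal K)x_h$. Therefore

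$$
Q\le\sum_{h=0}^H\frac{2N}{2^h}\,m_hb_h\le C(H+1)NP\Lambda\,\Gamma(\mathcal K)\sqrt d\le C\Lambda^3\,\Gamma(\mathcal K)\frac{\sqrt d}{\zeta^2}.
$$

Each sampled example requires at most two gradients. Similarly, $m_h\le CP\Lambda x_h^2$ shows that there are at most $C\Lambda^2d/\zeta^3\le n^2$ rounds.

**Privacy.** A release at level $h$ has sensitivity at most $2^{h+1}\zeta/b_h$. By Lemma C.1(1), it is $(2,\sigma_h^{-2})$-RDP on its batch, which proves stepwise privacy. It is also $(\epsilon_h,\delta/(2n^2))$-DP on its batch, with $\epsilon_h=\sqrt{6\Lambda}/\sigma_h<1$.

After subsampling, its first privacy parameter is at most $2\epsilon_hb_h/n$. The squares of these parameters, summed over all rounds, total at most

$$
\sum_{h=0}^H\frac{2N}{2^h}\cdot\frac{24\Lambda Px_h^2}{n^2}\le\frac{C\Lambda^2d}{\zeta^3n^2}\le\frac{\epsilon^2}{16\Lambda}.
$$

Lemma C.1(3) with $\delta'=\delta/2$ now shows that the transcript is $(\epsilon,\delta)$-DP. ∎

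### A.4 Proofs of the corollaries

*Corollary 5.3.* Write $\Gamma=\Gamma(\mathcal K)$, and let $x$ attain the maximum in (1.1). Then $\mathcal K$ has no element in $(x/\Gamma,x\Gamma)$. The number $\sqrt d/(x\zeta^2)$ lies in $[1/\zeta,1/\zeta^2]$, so some integer $j\in[1/\zeta,c_*/\zeta^2]$ is within a constant factor of it. Apply Theorem 5.1 with this $j$ and $b=x/\Gamma$.

In the first alternative, at least $j$ batches have size at least $x\Gamma$, so $Q\ge jx\Gamma\ge c\Gamma\sqrt d/\zeta^2$. In the second, use $d/(bj\zeta^4)\ge c\Gamma\sqrt d/\zeta^2$ and $jn\ge n/\zeta$. ∎

*Corollary 5.4.* On a logarithmic scale, $K$ intervals of length $2\log\Gamma(\mathcal K)$ cover an interval of length $\log(1/\zeta)$. Hence $\Gamma(\mathcal K)\ge\zeta^{-1/(2K)}$. Since $n/\zeta\ge\sqrt d\,\zeta^{-5/2}$, Corollary 5.3 gives the lower bound. The sizes $\lceil\sqrt d\,\zeta^{-(2s-1)/(2K)}\rceil$ for $s\in[K]$ have $\Gamma\le2\zeta^{-1/(2K)}$, so Theorem 5.2 gives the upper bound. ∎

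*Corollary 5.5.* The upper bound follows from $jb_{(j)}\le Q$. For the lower bound, set $b_{(j)}=0$ if there are fewer than $j$ rounds. For every $b>b_{(j)}$, the first alternative of Theorem 5.1 is impossible. Thus $b\ge cd/(Qj\zeta^4)$. Let $b$ decrease to $b_{(j)}$. ∎

## B Proof of Lemma 3.4

Let $X_i=\xi_i-\mu/\kappa$. Since $\xi$ takes finitely many values, $Y$ has a density $L_\mu(y)$ with respect to its marginal law that is a positive polynomial in $\mu$. Differentiating the law of $\xi$ in coordinate $s$ gives

$$
\partial_{\mu_s}\log L_\mu(Y)=\frac{1}{\kappa(1-\mu_s^2/\kappa^2)}\sum_{i=1}^n\mathbb E[X_{i,s}\mid Y,\mu].
$$

The prefactor is at most $4/(3\kappa)$. Apply Lemma C.2 to $\mu\mapsto L_\mu(y)$ and integrate over $y$. This yields

$$
I(\mu;Y)\le\frac12\,\mathbb E\|\nabla_\mu\log L_\mu(Y)\|^2\le\frac1{\kappa^2}\,\mathbb E\Big\|\sum_{i=1}^n\mathbb E[X_i\mid Y,\mu]\Big\|^2. \tag{B.1}
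$$

For $J\subseteq[n]$, let $\xi_{-J}$ denote the rows outside $J$. For any random variable $Z$, Lemma C.3 applied to the conditional law of $\xi_J$ gives

$$
\sum_{i\in J}\mathbb E\big\|\mathbb E[X_i\mid Z,\xi_{-J},\mu]\big\|^2\le2I(\xi_J;Z\mid\xi_{-J},\mu). \tag{B.2}
$$

Write $I_i=I(\xi_i;Y\mid\xi_{-i},\mu)$.

### B.1 Part (a)

Fix $i$ and $\xi$. Define a reference protocol that draws each batch of size $s<n$ from $[n]\setminus\{i\}$, and that replaces $\xi_i$ by the all-ones vector in each batch of size $n$. Its law does not depend on $\xi_i$.

Fix the past and let $s$ be the next batch size. Let $P_0$ be the reference law of the next message, and let $P_1$ be its real law given that row $i$ is drawn. The real law is $(1-s/n)P_0+(s/n)P_1$.

The batches behind $P_0$ and $P_1$ can be coupled to differ in one record. For $s<n$, replace $i$ by a uniform index outside the batch. Joint convexity then gives $\chi^2(P_1\|P_0)\le e^2-1$. Since $\mathrm{KL}\le\chi^2$, the real law has KL divergence at most $(e^2-1)s^2/n^2$ from $P_0$.

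The squared batch sizes sum to at most $bq$. By the chain rule, $I_i\le(e^2-1)bq/n^2$. Now (B.1), the Cauchy–Schwarz and Jensen inequalities, and (B.2) with $J=\{i\}$ give

$$
I(\mu;Y)\le\frac{2n}{\kappa^2}\sum_{i=1}^nI_i\le\frac{13\,bq}{\kappa^2}.
$$

### B.2 Part (b)

**Step 1: information about one row.** Fix $\mu$ and $\xi_{-i}$. Let $P_x$ be the law of $Y$ when $\xi_i=x$, let $\bar P$ be its average over $\xi_i$, and let $r=dP_x/d\bar P$.

Runs with different values of $\xi_i$ agree until row $i$ is drawn, and it is ever drawn with probability at most $q/n$. So $\int|r-1|\,d\bar P\le2q/n$. Every value of $\xi_i$ has probability at least $4^{-D}$, so $r\le4^D$.

On the set $E=\{r>2e\}$, privacy gives $P_x(E)\le e\bar P(E)+n^{-2}\le P_x(E)/2+n^{-2}$. Outside $E$ we have $r\log r-r+1\le2|r-1|$. Therefore

$$
\mathrm{KL}(P_x\|\bar P)=\int(r\log r-r+1)\,d\bar P\le\frac{4q}n+\frac{2D\log4}{n^2},
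$$

and averaging gives

$$
I_i\le\frac{4q}n+\frac{3D}{n^2}. \tag{B.3}
$$

**Step 2: removing the adaptivity of the batch sizes.** Group consecutive rounds into *epochs*, closing an epoch as soon as its total batch size reaches $b$. Each epoch draws fewer than $2b$ records, and there are at most $N=\lceil q/b\rceil$ epochs.

Within an epoch, each newly seen row is uniform among the rows not yet seen in that epoch. We may therefore read the new rows, in order, from a uniform permutation of $[n]$ drawn in advance for that epoch. Independent coins decide whether a draw repeats an earlier row of the epoch, and which one. This leaves the law of $(\mu,\xi,Y)$ unchanged.

Let $\mathcal B_l$ be the set of the first $2b$ entries of the $l$-th permutation. Then $\mathcal B_1,\dots,\mathcal B_N$ are independent uniform sets, independent of $(\mu,\xi)$ and of the initial transcript. Epoch $l$ reads only rows in $\mathcal B_l$. With $\tau=2b/n$, we have $N\tau\le4q/n\le1/e$.

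**Step 3: small components.** Partition $[n]$ into at most $31b$ blocks of size at most $m=\lfloor n/(15b)\rfloor$. Note that $m\tau\le e^{-2}$. Fix a block $J$, and let $\Pi=(\mathcal B_l\cap J)_{l\le N}$. View $\Pi$ as a bipartite graph between the rows of $J$ and the epochs. Any given $s$ edges are all present with probability at most $\tau^s$.

Let $k=\lceil3\log n\rceil$. A component with at least $k$ rows contains a tree with exactly $k$ rows and $s$ epochs, for some $1\le s<k$. The complete bipartite graph on these vertices has $k^{s-1}s^{k-1}$ spanning trees (Scoins, 1962). So such a component exists with probability at most

$$
\sum_{s=1}^{k-1}\binom mk\binom Ns k^{s-1}s^{k-1}\tau^{k+s-1}\le\frac1\tau\sum_{s=1}^{k-1}\frac{(em\tau)^k(eN\tau)^s}{ks}\Big(\frac sk\Big)^{k-s}\le ne^{-k}\le\frac1{n^2}. \tag{B.4}
$$

**Step 4: orthogonality.** Condition on $(\Pi,\xi_{-J},\mu)$. The rows in $J$ remain independent, and the remaining randomness of different epochs remains independent. The likelihood of $Y$ is thus a product over epochs, whose $l$-th factor depends on $\xi_J$ only through the rows in $\mathcal B_l\cap J$. These rows lie in one component. Hence different components are still independent after we also condition on $Y$.

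Let $a_i=\mathbb E[X_i\mid Y,\Pi,\xi_{-J},\mu]$. For rows $i,i'$ in different components, it follows that

$$
\mathbb E[\langle a_i,a_{i'}\rangle\mid\Pi]=\mathbb E[\langle X_i,X_{i'}\rangle\mid\Pi]=0.
$$

If every component has fewer than $k$ rows, apply the Cauchy–Schwarz inequality within each component. Otherwise use Jensen's inequality, which gives $\mathbb E[\|\sum_{i\in J}a_i\|^2\mid\Pi]\le\mathbb E\|\sum_{i\in J}X_i\|^2\le mD$. With (B.2) and (B.4), we obtain

$$
\mathbb E\Big\|\sum_{i\in J}a_i\Big\|^2\le2k\,I(\xi_J;Y,\Pi\mid\xi_{-J},\mu)+\frac{mD}{n^2}. \tag{B.5}
$$

**Step 5: conclusion.** The pattern $\Pi$ consists of at most $Nm$ indicators of mean $\tau$. Its entropy is at most $Nm\tau\log(e/\tau)\le4m(q/n)\log(en)$. The chain rule and the independence of the rows given $\mu$ therefore yield

$$
I(\xi_J;Y,\Pi\mid\xi_{-J},\mu)\le\sum_{i\in J}I_i+\frac{4mq}n\log(en).
$$

Insert this and (B.3) into (B.5), and use $m/n\le1/b$. By Jensen's inequality,

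$$
\mathbb E\Big\|\sum_{i\in J}\mathbb E[X_i\mid Y,\mu]\Big\|^2\le\mathbb E\Big\|\sum_{i\in J}a_i\Big\|^2\le\frac Cb\Big(q+\frac Dn\Big)\log^2n.
$$

Summing the vectors over the blocks multiplies this bound by at most $(31b)^2$. Substituting into (B.1) completes the proof. ∎

## C Auxiliary Lemmas

**Lemma C.1.**

1. (Dwork and Roth, 2014; Mironov, 2017) Adding $\mathcal N(0,\sigma^2\Delta^2I)$ to a function of $\ell_2$-sensitivity at most $\Delta$ is $(2,\sigma^{-2})$-RDP. It is $(\epsilon,\delta)$-DP if $\epsilon<1$ and $\sigma^2\epsilon^2>2\log(1.25/\delta)$.
2. (Balle et al., 2018) An $(\epsilon,\delta)$-DP mechanism applied to $b$ of $n$ records, sampled without replacement, is $(\log(1+\frac bn(e^\epsilon-1)),\frac bn\delta)$-DP. For $\epsilon\le1$, the first parameter is at most $2\epsilon b/n$.
3. (Kairouz et al., 2015) Let $s=\sum_r\epsilon_r^2$. For every $\delta'\in(0,1)$, an adaptive composition of $(\epsilon_r,\delta_r)$-DP mechanisms is $(s/2+\sqrt{2s\log(1/\delta')},\ \delta'+\sum_r\delta_r)$-DP.

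**Lemma C.2.** If $\mu$ is uniform on $[-1,1]^D$ and $L$ is smooth and positive, then

$$
\mathbb E[L\log L]-\mathbb E[L]\log\mathbb E[L]\le\tfrac12\,\mathbb E\big[\|\nabla L\|^2/L\big].
$$

*Proof.* For the standard Gaussian measure, this is the logarithmic Sobolev inequality of Gross (1975). The uniform measure is its image under the coordinatewise $1$-Lipschitz map $2\Phi-1$, where $\Phi$ is the normal distribution function. ∎

**Lemma C.3.** If $\pi$ is a product measure on a cube $\{\pm1\}^s$ and $\nu$ is any probability measure on it, then $\|\mathbb E_\nu x-\mathbb E_\pi x\|^2\le2\,\mathrm{KL}(\nu\|\pi)$.

*Proof.* Let $v=\mathbb E_\nu x-\mathbb E_\pi x$. The Donsker–Varadhan inequality and Hoeffding's lemma give

$$
\|v\|^2\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^{\langle v,x-\mathbb E_\pi x\rangle}\le\mathrm{KL}(\nu\|\pi)+\|v\|^2/2.\qquad∎
$$

**Lemma C.4** (Fano's inequality). Suppose an event has probability $p$ under the joint law of $(\mu,Y)$, and probability at most $p_0<1$ under the product of the marginals. Then $p\le(I(\mu;Y)+\log2)/\log(1/p_0)$.

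*Proof.* Data processing for the indicator of the event gives $I(\mu;Y)\ge p\log(1/p_0)-\log2$. ∎
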